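# Decentralized Fictitious Play Need Not Settle Around a Single Equilibrium in Games Exponentially Close to Potential Games

Claude

*Autonomous unpublished manuscript*

***Abstract*—We ask how close a game with $N$ agents and $K$ actions must be to a potential game for decentralized fictitious play (DFP) to settle around one Nash equilibrium. A published condition requires $N\delta<\bar\alpha/2$, where $\delta$ is the distance to a potential game and the $\bar\alpha$-equilibria cluster around well-separated exact equilibria. We show that this condition is not sufficient. For large $N$, we construct games with twelve actions and twelve equilibria in which $\delta/\bar\alpha$ is exponentially small in $N$. From a suitable prior, and on every network with prescribed connectivity constants, DFP returns forever to the clusters around two different equilibria. We also give a sufficient condition with an exponential factor in place of $N$. It comes from the worst-case ratio between the lasting oscillation of the potential and $\delta$, over runs with any finite initial history. This ratio is at most $N^{O(NK)}$, and at least $2^{\Omega(NK)}$ when $K\ge12$ and $NK$ is large.**

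## I. Introduction

A potential game is one in which a single function records every agent's gain from changing its action [1]. Fictitious play (FP) approaches the Nash equilibria of such games [2], which makes them a convenient model for autonomous teams. Since utilities are rarely aligned exactly, it matters how much misalignment this guarantee tolerates.

Candogan, Ozdaglar and Parrilo [3] measured misalignment by the distance $\delta$ to a potential game. For games with finitely many equilibria, they showed that FP settles around a single Nash equilibrium (NE) when $\delta$ is below a threshold that depends on the game. Aydın, Arefizadeh and Eksin [4]–[6] studied decentralized FP (DFP), in which agents estimate each other's empirical frequencies over a time-varying network. Their condition for settling around one NE [6, Assumption 4 and Lemma 4] is linear in the number $N$ of agents and does not involve the number $K$ of actions. This would make the guarantee useful for large teams.

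Here we ask how the tolerance actually depends on $N$ and $K$, and find that the dependence is exponential. We first bound the lasting oscillation of the potential by $N^{O(NK)}\delta$ and derive a condition for settling (Theorem 1). We then build a line of agents that acts as a gear train. A bias of size $2^{-N}$ in one agent's utility makes regret of constant size recur forever under FP (Theorem 2). An extension satisfies all four assumptions of [6] with an exponential margin, yet DFP does not settle around one NE (Theorem 3). Finally, for $K\ge 12$ the exponent in Theorem 1 is optimal up to a factor of order $\log N$ (Theorem 4).

Several earlier ideas enter the analysis. For better-response dynamics on pure profiles, long improvement cycles lead in [3] to a bound proportional to the number of profiles. Long paths also give the lower bounds on convergence time in [7], [8], which concern transients in exact potential games. Our potential is a finite analogue of Whitney's function that varies along a connected set of critical points [9]. Our upper bound is a quantitative Sard theorem in the sense of Yomdin [10], proved by following a semialgebraic curve as in [11].

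## II. Near-Potential Games

A game $\Gamma$ has $N\ge2$ agents, a common set of $K$ actions, and utilities $u_i$. Functions of action profiles are extended to mixed profiles by expectation.

**Definition 1 (Near-Potential Game)** *The game $\Gamma$ is $\delta$-near-potential, with potential $u$, if for each agent $i$ a unilateral change of its action changes $u_i-u$ by at most $\delta$ in absolute value.*

This is the maximum pairwise difference of [3], [6].

**Definition 2 (Regret)** *The regret of agent $i$ at a mixed profile $x$ is $R_i(x)=\max_a u_i(a,x_{-i})-u_i(x)$. We write $R=\sum_iR_i$. The set of $\alpha$-equilibria is $\Sigma_\alpha=\{x:\max_iR_i(x)\le\alpha\}$.*

The norm $\|\cdot\|$ is Euclidean. The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

## III. Decentralized Fictitious Play

Let $f_{j,t}$ be the empirical frequency of agent $j$'s first $t$ actions. Agent $i$ holds an estimate $\upsilon^i_{j,t}$ of it, initialized at a common prior $f_{j,0}$. In round $t$, agent $i$ plays any pure best response to $\upsilon^i_{-i,t-1}$. It then updates, for $j\ne i$,

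$$\upsilon^i_{j,t}=w^i_{jj,t}f_{j,t}+\sum_{l\ne j}w^i_{jl,t}\upsilon^l_{j,t-1}.\tag{1}$$

Standard FP uses $\upsilon^i_{j,t}=f_{j,t}$ instead. A *run* is a sequence $(f_t)$ generated by either rule. A run *with an initial history* has finitely many prescribed rounds at the start.

## IV. Convergence Around a Single Equilibrium

### A. Preliminaries

We use the four assumptions of [6]. The first two are in force for every DFP run.

**Assumption 1** *The communication edges that appear infinitely often form a connected graph (strongly connected, if directed). Each of them appears in every $T_B$ consecutive rounds.*

**Assumption 2** *The weights in (1) sum to one. They are at least $\eta>0$ when $l$ is $i$ or a current neighbor of $i$, and are zero otherwise.*

**Assumption 3** *The game has finitely many Nash equilibria $\sigma^{(k)}$.*

Let $d^*$ be the least distance between two equilibria, and let $q(\alpha)=\max_{x\in\Sigma_\alpha}\min_k\|x-\sigma^{(k)}\|$.

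**Assumption 4** *There is $\bar\alpha>0$ with $N\delta<\bar\alpha/2$ and $q(\bar\alpha)<d^*/4$.*

Under Assumption 4, $\Sigma_{\bar\alpha}$ splits into *clusters*, one around each NE, that are more than $d^*/2$ apart. The next two lemmas are proved in the Appendix. The first is a standard consensus estimate.

**Lemma 1** *Each $\upsilon^i_{j,t}$ is a convex combination of $f_{j,0},\dots,f_{j,t}$. Moreover, $\|\upsilon^i_{j,t}-f_{j,t}\|_1\le L_0/t$, where $L_0\ge1$ depends only on $N,\eta,T_B$. For FP we take $L_0=1$.*

**Lemma 2** *Let $S$ be the set of $\alpha$-equilibria, $\alpha>0$, of a game with common utility $u$. Then $u(S)$ has Lebesgue measure at most $N^{CNK}\alpha$.*

The bound in Lemma 2 does not depend on the magnitude of $u$.

### B. Convergence Analysis

The *oscillation* of a run is $\limsup_t u(f_t)-\liminf_t u(f_t)$. Let $A(N,K)$ be the supremum of the oscillation divided by $\delta$. The supremum is over all $\delta>0$, all $\delta$-near-potential games of this size, and all runs, with or without an initial history.

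**Theorem 1** *We have $A(N,K)\le N^{CNK}$. Moreover, suppose that Assumptions 1–4 hold and*

$$\lambda:=3\sqrt{2N}\,A(N,K)\,\delta/\bar\alpha<d^*/2.\tag{2}$$

*Then every run visits exactly one cluster infinitely often. The equilibrium $\sigma^{(k)}$ of that cluster satisfies $\limsup_t\|f_t-\sigma^{(k)}\|\le q(\bar\alpha)+\lambda$.*

*Proof:* Let $\hat R$ be the total regret in the game with common utility $u$. By Lemma 1, the actions in round $t+1$ are within $o(1)$ of optimal against $f_t$. A first-order expansion and Definition 1 give

$$u(f_{t+1})-u(f_t)\ge\frac{\max\{R(f_t),\hat R(f_t)\}-N\delta-o(1)}{t+1}.\tag{3}$$

Every level $z$ strictly between the lower and upper limits of $u(f_t)$ is crossed downward infinitely often. By (3), a limit point $x$ of these crossings has $u(x)=z$ and $\hat R(x)\le N\delta$. Lemma 2 gives the first claim. When $\delta=0$, applying it with every positive $\delta$ shows that the oscillation is zero.

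For large $t$, if $f_t\notin\Sigma_{\bar\alpha}$, the increment in (3) is at least $\bar\alpha/(3(t+1))$. Thus $\Sigma_{\bar\alpha}$ is visited infinitely often. Since $\|f_{t+1}-f_t\|\le\sqrt{2N}/(t+1)$, the path between consecutive visits has length at most $\lambda+o(1)$. By (2), late paths cannot join different clusters. The same length bound gives the last claim. ■

The next section shows that an exponential factor in (2) is unavoidable.

## V. A Gear Train Game

### A. Construction

There are $n$ *wheels* with actions $w_j\in\mathbb Z_{12}$, and $m\ge0$ *flags* with actions $\phi_i\in\mathbb Z_{12}$. Flags are needed only for Theorem 3. Let $\langle z\rangle\in\{-5,\dots,6\}$ represent $z$ modulo 12.

Link $j$ joins wheels $j$ and $j+1$. Its gear ratio is $g_j=2$, except that $g_1=g_{n-1}=1$. Put

$$r_j(w)=\langle g_jw_{j+1}-w_j\rangle .$$

The link is *intact* if $0\le r_j\le g_j$, and *broken* otherwise. Let $V(w)$ count the broken links, and call $w$ intact if $V(w)=0$.

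Fix $\tau=10^{-3}$. Throughout, $0<\theta\le\theta_0$ and $n\ge n_0$, for a small absolute constant $\theta_0$ and a large absolute constant $n_0$. Set

$$\varepsilon=\frac{\theta}{2^{n-3}+1},\qquad c_1=3\varepsilon,\qquad c_j=(2^{j-2}+1)\varepsilon\quad(2\le j\le n-1).$$

The potential is

$$\psi=-V+\sum_{j=1}^{n-1}c_jr_j+\frac{\theta}{2m}\sum_{i=1}^m\mathbf 1_{\phi_i\ne0}\Big(\mathbf 1_{\phi_i=w_n}-\frac12-\frac V\tau\Big),\tag{4}$$

with the last term omitted if $m=0$. Wheel 1 has utility $\psi-4\varepsilon r_1$, and all other agents have utility $\psi$. The game is $\delta$-near-potential with $\delta=44\varepsilon$.

The flags affect the wheels in two ways. They replace the penalty $-V$ by $-\kappa V$ for some $\kappa\in[1,2]$, and they give each action of wheel $n$ a bonus in $[0,\theta/2]$. Since $\sum_jc_j\le C\theta$, we have

$$-2V(x)-C\theta\le\psi(x)\le-V(x)+C\theta.\tag{5}$$

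We record four facts about an intact profile $w$. Conditions on nonexistent links are omitted.

**(F1)** Wheel $j$ has at most one other action that keeps its links intact. It can *advance* to $w_j+1$ exactly when $r_{j-1}=0$ and $r_j\ge1$. It can *retreat* to $w_j-1$ exactly when $r_{j-1}=g_{j-1}$ and $r_j<g_j$. For an interior wheel, link $j$ limits the displacement to $\{-2,\dots,2\}$, and link $j-1$ then leaves only these cases. The end wheels have gear ratio one.

**(F2)** If two adjacent wheels can both move, then one can advance and the other can retreat. Making both moves breaks their link, since $r_j$ becomes $g_j+1$ or $-1$.

**(F3)** Some wheel can advance: the first $j$ with $r_j\ge1$, or wheel $n$ if there is none.

**(F4)** Each $r_j$ is affine on the box $w+\{-1,0,1\}^n$, where its values lie in $[-3,5]$. Within this box, apart from the penalty, a forward step gives wheel $j$ a gain $s_j$. Here $s_j=\varepsilon$ for $j<n$, and $s_n\in[\theta/2,3\theta/2]$. For interior wheels this is the identity $g_{j-1}c_{j-1}-c_j=\varepsilon$.

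Thus every wheel wants to advance when it can. Wheel 1 lowers the potential slightly at each step, and takes $2^{n-3}$ steps for each step of wheel $n$. Wheel $n$ then recovers the accumulated loss at once.

### B. Recurrence

For a mixed profile $x$, let $w^*_j$ be a most likely action of wheel $j$. If $V(x)\le\tau$, then $w^*$ is intact, because a broken link would give $V(x)\ge1/144$.

Call an action of wheel $j$ *bad* if it breaks a link against $w^*_{-j}$. Let $B_j$ be the probability of the bad actions, and let $B=\sum_jB_j$. Each $w_j^*$ has probability at least $1/12$, so $B\le12V(x)$.

**Lemma 3** *If $V(x)\le\tau$, every bad action is at least $1/20$ below optimal, and*

$$V(x)+B+\varepsilon^2+\theta\,(1-x_n(w_n^*))\le CR(x).\tag{6}$$

*Proof:* A bad action breaks at least $1/12$ links in expectation, whereas $w_j^*$ breaks at most $B\le0.012$. The remaining payoff terms are $O(\theta)$. This proves the first claim and gives $B\le20R$.

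Let $y_j$ be the probability of the alternative action in (F1), with $y_j=0$ if there is none and $y_0=y_{n+1}=0$. By (F2) and (F4), the payoff of this action minus that of $w^*_j$ is

$$\pm s_j-\kappa(y_{j-1}+y_{j+1})+O(B_{j-1}+B_{j+1}),\tag{7}$$

with the plus sign for an advance. Let $J$ be the set of wheels that can retreat. Their regrets give

$$\sum_{j\in J}y_j(s_j+y_{j-1}+y_{j+1})\le R+CB\le CR.$$

Every link with $y_jy_{j+1}>0$ has an endpoint in $J$, and $V(x)\le\sum_jy_jy_{j+1}+2B$. Hence

$$V(x)+\sum_{j\in J}s_jy_j\le CR.\tag{8}$$

If wheel $j$ can advance, then (7) and $x_j(w^*_j)\ge1/12$ give

$$s_j\le CR+2(y_{j-1}+y_{j+1}).\tag{9}$$

Such a wheel exists by (F3), and its movable neighbors belong to $J$. Multiplying (9) by $\varepsilon$ and using (8) gives $\varepsilon^2\le CR$.

Finally, $\theta y_n\le CR$. If $n\in J$, this follows from (8). Otherwise, multiply (9) for $j=n$ by $y_n$ and use $y_{n-1}y_n\le V(x)$. Since $1-x_n(w_n^*)=y_n+B_n$, (6) follows. ■

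We treat FP, DFP and the construction of Section V-D together. A *$\zeta$-process* is a sequence

$$x_{i,t+1}=x_{i,t}+\gamma_{i,t}(b_{i,t}-x_{i,t}),$$

where $\gamma_t\le\gamma_{i,t}\le2\gamma_t$, $\gamma_t\le\zeta$ and $\sum_t\gamma_t=\infty$. Each $b_{i,t}$ must be supported on actions within $\zeta$ of optimal against $x_t$.

**Lemma 4** *There are an absolute constant $C_0$ and a number $\zeta>0$, depending on the game, such that every $\zeta$-process starting with $\psi\ge-\tau/2$ has the following properties.*

*i) For at least two values $k\in\mathbb Z_{12}$, there are infinitely many $t$ with $R(x_t)\le C_0\varepsilon$ and $w^*_n(x_t)=k$.*

*ii) Both $\limsup_tR(x_t)$ and the oscillation of $\psi(x_t)$ are at least $c\theta$.*

*Proof:* Write $\Delta$ for a one-step increment. We take $\zeta$ small enough that the errors in the expansions below, from second-order terms and inexact responses, are at most $\gamma_t\varepsilon^3$. Then

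$$\Delta\psi\ge\gamma_t(R-C\varepsilon).\tag{10}$$

By (5), $\psi\ge-\tau/2$ implies $V\le3\tau/4$. By (5) and (6), there is an absolute constant $C_1$ such that

$$R-C\varepsilon\ge\theta\quad\text{whenever }-\tau/2\le\psi\le-C_1\theta.\tag{11}$$

For small $\zeta$, each step changes $\psi$ by at most $\theta$. So $\psi\ge-\tau/2$ forever, and eventually $|\psi|$, $V$ and $B$ are all at most $C\theta$. Also, $w^*_n$ moves by at most one per step, since its new value had probability greater than $B$ before the step.

Call $t$ *quiet* if $R(x_t)\le C_0\varepsilon$. For large $C_0$, (10) gives $\Delta\psi\ge\gamma_tR/2$ at all other times. Hence there are infinitely many quiet times. Suppose that i) fails, so that $w^*_n=k$ at all late quiet times, for a single $k$.

Put $P_1=1$ and $P_j=g_1\cdots g_{j-1}$, and define

$$D(w)=4\varepsilon\Big(2^{n-3}\langle w_n-k\rangle-\sum_{j=1}^{n-1}P_jr_j(w)\Big).$$

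Then $|D|\le C\theta$, and $D/(4\varepsilon)$ measures the total rotation of wheel 1. Consider a late time with $|\langle w_n^*-k\rangle|\le4$. On the box around $w^*$, the sum telescopes, so $D$ has slope $4\varepsilon$ in $w_1$ and slope zero in every other wheel. The responses $b_{j,t}$ lie in this box by Lemma 3. Therefore

$$\sum_{j\ge2}|D(b_{j,t},x_{-j,t})-D(x_t)|\le C\theta B\le C\theta R,\qquad |D(x_t)-D(w^*)|\le C(\varepsilon+\theta B).\tag{12}$$

A change of $w_1$ changes $\psi+D$ by exactly the change in the utility of wheel 1. Together with (6) and (12), this gives

$$\Delta(\psi+D)\ge c\gamma_t\varepsilon^2,\qquad|\Delta D|\le C\gamma_t(\varepsilon+\theta R).\tag{13}$$

Since $\psi+D$ is bounded, (13) cannot hold at all late times. So $|\langle w_n^*-k\rangle|$ reaches 4 after arbitrarily late quiet times. Take a late segment that starts at a quiet time, contains no other quiet time, and ends when this distance first reaches 4.

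After the first step of the segment, $\Delta\psi\ge\gamma_tR/2$, so $\sum\gamma_tR\le C\theta$. On these steps $\varepsilon<R/C_0$. Taking $\zeta$ small to absorb the first step, (13) shows that $D$ changes along the segment by at most $C(C_0^{-1}+\theta)\theta$. This is less than $\theta$ if $C_0$ is large and $\theta_0$ is small.

On the other hand, every intact profile satisfies $0\le\sum_jP_jr_j<3\cdot2^{n-3}$. So $D(w^*)$ changes along the segment by at least $4\varepsilon2^{n-3}\ge2\theta$. By (12), $D(x_t)$ changes by at least $\theta$. This contradiction proves i).

At quiet times, (6) gives $x_n(w^*_n)\ge3/4$, since $\varepsilon/\theta$ is small. By i), some coordinate $x_n(k)$ therefore crosses $[1/3,2/3]$ infinitely often. Each crossing has $\sum\gamma_t\ge c$. During it, $R\ge c\theta$ by (6), so $\psi$ rises by at least $c\theta$ by (10). This proves ii). ■

The first steps of DFP are large, so they need a separate argument.

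**Lemma 5** *Let the prior on the wheels be the pure profile $(0,1,\dots,1,2)$. Suppose that $n+m\le N$, that the beliefs satisfy Lemma 1, and that $N^2L_0\varepsilon$ is below a small absolute constant. Then $\psi(f_t)\ge-\tau/2$ for all $t\ge1$, and the run satisfies the conclusions of Lemma 4.*

*Proof:* Suppose that action $a$ keeps the links of wheel $j$ intact against every profile in the support of its belief. By (F1) and (F4), only $a$ and $a+1$ can be best responses. The latter can be one only if its believed probability of breaking a link is at most $s_j$.

In round 1 the wheels thus play $(1,1,\dots,1,2)$. By induction, through round $T=\lfloor1/(2\varepsilon)\rfloor$, wheel 2 plays 1 or 2 and every other wheel repeats its first action. Indeed, an advance of a wheel $j\ge4$ surely breaks link $j-1$. An advance of wheel 1 or 3 breaks a link when $w_2=1$, an event of believed probability at least $1/T>\varepsilon$. Thus $V(f_t)=0$ for $1\le t\le T$.

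Put $E=CN^2L_0$. The potential (4) is a sum of terms involving at most three agents each, with total sup norm $O(N)$. Hence

$$|\Delta\psi|\le E/t,\qquad\Delta\psi\ge(R-C\varepsilon)/(t+1)-E/t^2.$$

By (11), summing from the last time at which $\psi\ge-C_1\theta$, or from $T$, we obtain inductively $\psi(f_t)\ge-C\theta-CE/T\ge-\tau/2$. By Lemma 1, a sufficiently late tail of the run is a $\zeta$-process. ■

**Theorem 2** *For all large $N$ there is a $2^{-N}$-near-potential game with $N$ agents and twelve actions such that:*

*i) the potential is a sum of functions of consecutive pairs of agents, each bounded by 2 in absolute value, and it is the utility of every agent but one;*

*ii) from a suitable pure prior, every FP run has $\limsup_tR(f_t)\ge c$ and oscillation at least $c$, where $c>0$ is independent of $N$.*

*Proof:* Take $n=N$, $m=0$ and $\theta=\theta_0\le1/352$. Then $44\varepsilon\le2^{-N}$, and Lemma 5 applies with $L_0=1$. ■

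### C. Failure Under Assumptions 1–4

The gear train may have many equilibria with broken links. We now remove them without changing the run.

**Theorem 3** *Fix $0<\rho<1/4$. For all $N$ large enough in terms of $\rho$, and all $\eta$ and $T_B$, there are a $\delta$-near-potential game with $N$ agents and twelve actions, a pure prior, and $\bar\alpha>0$ such that:*

*i) the game has exactly twelve Nash equilibria;*

*ii) $q(\bar\alpha)\le\rho d^*$ and $\delta\le2^{-\rho^2N/3}\bar\alpha$, so Assumptions 3 and 4 hold;*

*iii) from this prior, every FP run, and every DFP run with constants $\eta$ and $T_B$, visits two different clusters of $\Sigma_{\bar\alpha}$ infinitely often.*

*Proof:* Take $n=\lfloor\rho^2N/2\rfloor$, $m=N-n-2$ and $\bar\alpha=\theta/N^2$. We choose $\theta$ at the end. All estimates before that are uniform in $\theta\le\theta_0$.

Add two agents with actions $G,H\in\{0,1\}$. Reading the actions $a_i$ of wheels and flags as integers from 0 to 11, define

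$$\mu=\frac1{12N}\sum_{i\ne n}\min\{a_i,a_n\}\in[0,1],\qquad u=(1-H)\psi+H(6G-3+\mu),$$

where agent $n$ is the last wheel. Wheel 1 has utility $u-4\varepsilon(1-H)r_1$. Agent $G$ has utility $u+\varepsilon^3G(V-\tau)$. All other agents have utility $u$. Then $\delta=44\varepsilon$, and $\delta/\bar\alpha\le352N^22^{-n}$ satisfies the bound in ii).

To give $G$ and $H$ twelve actions, add copies of action 0 that cost every agent 1. These are strictly dominated. Merging them with action 0 preserves $\bar\alpha$-equilibria, so we ignore them below.

*Exact equilibria.* Let $p_G$ and $p_H$ be the probabilities of action 1. The gain of agent $G$ from action 1 is $6p_H+\varepsilon^3(V(x)-\tau)$. At an NE with $p_G<1$, we therefore have $V(x)\le\tau$ and $p_H\le\varepsilon^3$. The total regret in the gear train is then at most $2N\varepsilon^3$, which contradicts (6) for large $N$.

Hence $p_G=1$, which forces $p_H=1$. The remaining agents then have common utility $\mu$, up to a constant. By switching to action 11, an agent $i\ne n$ and agent $n$ gain, respectively,

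$$\frac{\mathbb E(a_n-a_i)_+}{12N}\qquad\text{and}\qquad\sum_{i\ne n}\frac{\mathbb E(a_i-a_n)_+}{12N}.\tag{14}$$

By independence, these gains all vanish only if all wheels and flags play one pure action $k$. Each such profile, with $G=H=1$, is an NE, which we denote by $\sigma^{(k)}$. This proves i) and gives $d^*=\sqrt{2(N-2)}$.

*Approximate equilibria.* Let $x\in\Sigma_{\bar\alpha}$. We show that all flags play a common action $k$, each with probability $1-O(1/N)$.

If $p_G\ge5/6$, agent $H$ gains at least 1 from action 1, so $p_H\ge1-\bar\alpha$. Unilateral payoff changes in the gear train are bounded by $C$, so the gains in (14) are at most $C\bar\alpha$. Thus $\Pr(a_i\ne a_n)=O(1/N)$. By independence, the claim holds with $k=w_n^*$.

If $p_G<5/6$, the regret of agent $G$ gives $p_H\le2\bar\alpha$. Every regret in the gear train is then at most $C\bar\alpha$. If $V(x)>\tau$, put $k=0$. Otherwise put $k=w_n^*$; in this case (6) shows that $V(x)$ and $1-x_n(k)$ are $O(1/N)$. In both cases, (4) makes $k$ the best action of each flag by a margin of at least $\theta/(8m)$. The other actions of that flag have total probability at most $Cm\bar\alpha/\theta=O(1/N)$.

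The flags therefore contribute at most 1 to $\|x-\sigma^{(k)}\|^2$. Each of the other $n+2$ agents contributes at most 2. So $q(\bar\alpha)^2\le2n+5\le(\rho d^*)^2$, which completes ii).

*The run.* Use the prior of Lemma 5, with all other agents at 0. While $G$ and $H$ play 0, that lemma applies and gives $V(f_t)\le3\tau/4$. Both agents continue to play 0 as long as their believed values of $V$ are below $\tau$. For FP this is immediate.

For DFP, Lemma 1 gives the same conclusion from some time $t_1=t_1(N,\eta,T_B)$ onward. Choose $\theta$ so small that Lemma 5 applies and $\varepsilon<\eta^{t_1}$. Through round $t_1$, wheel 2 keeps weight at least $\eta^{t_1}$ on the prior action $w_1=0$, so it does not advance. All believed values of $V$ are then zero until time $t_1$.

Thus $G=H=0$ forever, and these two agents have zero regret. Since $C_0\varepsilon\le\bar\alpha$, the times in Lemma 4 i) are visits to $\Sigma_{\bar\alpha}$. By the preceding classification, they are visits to two different clusters. ■

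Theorem 3 shows that Assumptions 1–4 do not imply Lemma 4 of [6], on which the main proof of that paper relies. It does not contradict [3], where the threshold may depend on further features of the game. Proximity to an equilibrium is measured here relative to $d^*$, as in Assumption 4. We do not claim that the run comes arbitrarily close to an exact NE.

### D. Few Agents With Many Actions

Two agents can operate many wheels by taking the wheels in turn.

**Theorem 4** *If $N\ge2$, $K\ge12$ and $NK$ is sufficiently large, then*

$$2^{NK/100}\le A(N,K)\le N^{CNK}.$$

*In particular, $A(N,K)=2^{\Theta(K)}$ for each fixed $N\ge2$. The lower bound is attained by FP with an initial history and least-index tie-breaking.*

*Proof:* The upper bound is Theorem 1. For the lower bound, put $s=\lfloor K/12\rfloor$ and $n=s\lfloor N/2\rfloor\ge NK/72$. Take the gear train without flags, and write $\psi=\sum_j\psi_j(w_j,w_{j+1})$.

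Form $\lfloor N/2\rfloor$ pairs, each with a left and a right agent, and give each pair $s$ wheels. An action $(j,a)$ selects one of the pair's wheels and a position for it. Leftover actions are made strictly dominated, and a leftover agent has no effect on payoffs.

The potential $u$ has a term $-\Lambda$ for each pair whose agents select the same wheel. It has a term $\psi_j(a,a')$ whenever an owner of wheel $j$ plays $(j,a)$ and the owner of wheel $j+1$ on the opposite side plays $(j+1,a')$. Utilities equal $u$, except that each owner of wheel 1 uses $\psi_1-4\varepsilon r_1$ in the term where it selects wheel 1. Again $\delta=44\varepsilon$.

Prescribe a history of length $T$, identical on the two sides, in which each wheel is selected equally often, at its position in a fixed intact profile. By symmetry, the agents in each pair play identically forever. Let $\pi_j$ be the frequency of wheel $j$, and let $x_j$ be the conditional distribution of its position. Up to a constant, the payoff of $(j,a)$ is

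$$-\Lambda\pi_j+\pi_{j-1}\psi_{j-1}(x_{j-1},a)+\pi_{j+1}\psi_j(a,x_{j+1}),$$

with the stated change for $j=1$. So wheel $j$ is selected only if $\pi_j$ is within $C/\Lambda$ of the least frequency in its pair. It follows that

$$|\pi_{j,t}-1/s|\le1/t+C/\Lambda\qquad(t\ge T).\tag{15}$$

Sample the run at $t_0=T$ and $t_{l+1}=\lceil(1+\gamma)t_l\rceil$. Choose $\gamma$ small, and then $\Lambda$ and $T$ large. By (15), between samples each $x_j$ takes a step of size in $[\gamma/2,\gamma]$ toward the average of its selected positions. These positions are within $\zeta$ of optimal against $x_{t_l}$ in the gear train, since $s\pi_j$ is close to 1 and each $x_j$ moves by $O(\gamma)$. The samples thus form a $\zeta$-process starting with $V=0$. By Lemma 4, $\psi(x_t)$ has oscillation at least $c\theta$.

Finally, by (15),

$$u(f_t)=-\Lambda\sum_j\pi_j^2+2\sum_j\pi_j\pi_{j+1}\psi_j(x_t)=-\frac{\Lambda n}{s^2}+\frac2{s^2}\psi(x_t)+O\Big(\frac n\Lambda\Big)+o(1).$$

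Here the terms of $\sum_j\pi_j^2$ that are linear in $\pi_j-1/s$ cancel within each pair. For large $\Lambda$, the oscillation divided by $\delta$ is at least $c2^n/s^2$. This exceeds $2^{NK/100}$ for large $NK$. ■

## VI. Conclusion

Fictitious play can accumulate a small misalignment of utilities over exponentially many moves and release it at once. As a result, a closeness condition that is linear in the number of agents does not ensure settling around a single equilibrium, whereas the exponential condition (2) does. For $K\ge12$, we determined the exponent of the worst-case amplification up to a factor of order $\log N$. Closing this gap, and treating fewer actions, remain open.

## Appendix

*Proof of Lemma 1:* Unroll (1) as a random walk backward in time. From agent $i$ at time $s$, the walk chooses $l$ with probability $w^i_{jl,s}$. If $l=j$, it outputs $f_{j,s}$. Otherwise it continues from $l$ at time $s-1$, and it outputs the prior at time 0. The expected output is $\upsilon^i_{j,t}$.

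By waiting for the successive edges of a path to $j$, the walk stops within any $NT_B$ steps with probability at least $\eta^{NT_B}$. Its expected duration is therefore bounded in terms of $N,\eta,T_B$. The claim follows from $\|f_{j,t}-f_{j,s}\|_1\le2(t-s)/t$. ■

**Lemma 6** *Let $\xi>0$ satisfy $(\log\xi)'\le-\beta<0$ on an interval of length $\ell$. If $Q(z,\xi(z))=0$ there, for a nonzero polynomial $Q$ of degree at most $d\ge2$, then $\beta\ell\le Cd^4$.*

*Proof:* Write $Q(z,y)=\sum_kQ_k(z)y^k$. The nonzero $Q_k$ have at most $d^2$ complex roots in total. Delete the points within $\ell/(4d^2)$ of these roots. At least half of the interval remains. Between any two remaining points, each nonzero $|Q_k|$ changes by a factor of at most $(1+4d^2)^d$.

At each remaining point, the two largest terms $|Q_k(z)\xi(z)^k|$ are nonzero and within a factor $d$ of each other, since the signed terms sum to zero. There are at most $d^2$ pairs of indices. So one pair serves at two points $z,z'$ with $|z-z'|\ge\ell/(4d^2)$. Taking logarithms gives

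$$\frac{\beta\ell}{4d^2}\le|\log\xi(z)-\log\xi(z')|\le2\log d+2d\log(1+4d^2).\qquad■$$

*Proof of Lemma 2:* We use effective quantifier elimination over the reals [12, Part I, Theorem 1.1]. Consider a formula with $h$ free variables, $\omega$ quantifier blocks of sizes $k_1,\dots,k_\omega$, and $s$ polynomials of degree at most $e\ge2$. It has a quantifier-free equivalent whose number of polynomials and degrees are at most $(se)^{2^{O(\omega)}hk_1\cdots k_\omega}$. We call a common bound on these two quantities the *complexity* of the set defined.

For each $z\in u(S)$, almost every linear form has a unique maximizer on the compact set $S\cap\{u=z\}$. By Fubini's theorem, one linear form $\chi$ has a unique maximizer $x(z)$ for almost every $z\in u(S)$. The curve $x(z)$ is semialgebraic, so it is defined and differentiable outside a finite subset of $u(S)$.

Let $\Delta_{ia}=\max_bu(b,x_{-i})-u(a,x_{-i})\ge0$. Differentiating $u(x(z))=z$, and using $x(z)\in S$, we get

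$$\sum_{i,a}\Delta_{ia}(-x'_{ia})=1,\qquad\sum_{i,a}\Delta_{ia}x_{ia}\le N\alpha.$$

A coordinate equal to zero has derivative zero. Hence, apart from finitely many points, $u(S)$ is covered by the $NK$ sets

$$I_{ia}=\{z:\ x_{ia}(z)>0,\ x_{ia}'(z)\le-x_{ia}(z)/(N\alpha)\}.$$

Consider $Z_{ia}=\{(u(x),\chi(x),x_{ia}):x\in S\}\subset\mathbb R^3$. Replace each inequality defining $S$ by an equation with a squared slack variable, and sum the squares of all the equations. This describes $Z_{ia}$ by one polynomial of degree at most $2N$, with one block of $3NK$ quantified variables. So $Z_{ia}$ has complexity $N^{O(NK)}$.

Regard $x_{ia}(z)$ as defined wherever this coordinate of the maximizer is unique. Its graph and the set $I_{ia}$ are then defined from $Z_{ia}$ by formulas with a bounded number of variables. They too have complexity $N^{O(NK)}$.

Consequently, for some $d=N^{O(NK)}$, the set $I_{ia}$ is a union of at most $d$ intervals and points. The graph has empty interior, so the product of the nonzero polynomials describing it vanishes on it. We may take $d$ to bound the degree of this product as well. By Lemma 6, each interval of $I_{ia}$ has length at most $Cd^4N\alpha$. Summing over all intervals and all $i,a$ proves the lemma. ■
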